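# Active Automata Learning without Co-Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^{\#}$ algorithm learns a Mealy machine by proving states apart, and it relies on apartness being weakly co-transitive. We ask what happens when this law fails, as it does when outputs are observed with an error of up to $\tau$ and the model only has to be accurate up to $\Delta$. For a fixed finite metric space of outputs we prove a dichotomy. Either the co-transitive part of apartness already gives the required accuracy, and $L^{\#}$ applies, or every learner with polynomial-size hypotheses needs $2^{\Omega(n/\log n)}$ queries for machines with $n$ states. For numerical outputs, let $C=\Delta/\tau$, let counterexamples have length at most $m$, and let hypotheses have at most $s\ge n^4$ states. If $Cm\le n^{1-\Omega(1)}$, then the query complexity is $n^{\Theta(m/(C\log s))}$, up to polynomial factors. In particular, for $m\le n^{1/2-\Omega(1)}$, polynomial learning is possible exactly when $C=\Omega(m/\log n)$, and a variant of $L^{\#}$ reaches this threshold in polynomial time.

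## 1 Introduction

Active automata learning goes back to Angluin [2], who proved in 1987 that a finite automaton can be identified in polynomial time with the help of a teacher. The teacher reports the behavior of the automaton on words chosen by the learner, and refutes incorrect hypotheses by counterexamples. Counterexamples alone are not enough [3].

The $L^{\#}$ algorithm of Vaandrager, Garhewal, Rot and Wißmann [19] explains the power of such a teacher in terms of *apartness*. Two states of the observation tree are apart if some input word has produced different outputs from them. The algorithm identifies states by *weak co-transitivity*: a word that separates two states, when run from a third, separates the third from one of the two.

This law depends on exact observations. Suppose that outputs are voltages, delays or scores of a neural network, and that a reading may be off by 1. The readings 0 and 4 then prove two states distinct, but the reading 2 is compatible with both. If the error is systematic and depends on the input history, repeating the experiment does not help. Nor does rounding, because the rounded readings need not come from any small machine.

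One may hope to compensate by asking for less. If readings are accurate up to $\tau$, can we efficiently learn a model that is accurate up to $\Delta=100\tau$? More generally, is co-transitivity a convenience of one algorithm, or does every efficient learner need it? We obtain the following answers, where $n$ is the number of states and $m$ bounds the length of counterexamples.

- *Co-transitivity is necessary.* For a fixed finite output space, polynomial learning is possible if and only if the largest co-transitive part of apartness already determines outputs up to $\Delta$ (Theorem 5.1). In particular, no constant ratio $\Delta/\tau$ suffices for numerical outputs.
- *Its absence has a precise cost.* We give upper and lower bounds, matching up to a constant factor in the exponent, on the trade-off between queries, hypothesis size and accuracy (Theorem 5.2).
- *A variant of $L^{\#}$ has optimal accuracy.* It runs in polynomial time when $\Delta/\tau=\Omega(m/\log n)$. For $m\le n^{1/2-\Omega(1)}$ no polynomial learner can do with less (Corollary 5.3).
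- *Other kinds of hypotheses do not restore efficiency.* The bounds above are unconditional and concern hypotheses that are Mealy machines. Under a standard cryptographic assumption, a ratio of $n^{1/2-\Omega(1)}$ is insufficient even if hypotheses are arbitrary circuits (Theorem 4.6).

*Related work.* The closest work concerns the extraction of automata from language models. Weiss et al. [20] adapt Angluin's algorithm by clustering observations up to a tolerance. Carrasco et al. [8] show that the Myhill–Nerode correspondence fails for such non-transitive relations, and learn modulo an equivalence on outputs instead. We know of no earlier bounds, for arbitrary learners, on the accuracy attainable from readings with bounded error.

Other imperfect teachers have been studied. Angluin et al. [4] allow arbitrary errors on a set of words, and let the running time depend on the size of that set. In our setting every answer may be slightly wrong. Blum et al. [6] consider unreliable answers near the boundary of a concept, for other concept classes. Laumen et al. [13] extend $L^{\#}$ to a teacher who announces when an answer is unavailable. Their aim is a minimal separating automaton, which is NP-hard to find, as are the small approximating automata of Michaliszyn and Otop [15]. Our lower bounds allow hypotheses far larger than the hidden machine. For exact observations, polynomial lower bounds are given by Kruger et al. [11].

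We use several known techniques. Counterexamples are processed as by Rivest and Schapire [18]. Proposition 3.4 uses the girth argument for greedy spanners [1], and Theorem 3.5 builds on halving [14] and on sampling consistent hypotheses [7]. Constructing counterexamples block by block with the pigeonhole principle is the method of Angluin [3], who applied it to learners without output queries. Random equality tests are standard [12], teachers who report an idealized value whenever they can appear in [9], and the repeated-input encoding in Theorem 4.6 is due to Pitt and Warmuth [17]. The new ingredient of the lower bounds is a machine that keeps its equality tests hidden from output queries of any length.

Section 2 defines the learning game. Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 combines them. Proofs are in Appendix A.

## 2 Inexact Outputs and Apartness

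We fix a set $I$ of $k\ge2$ inputs, a metric space $(O,d)$ of outputs, an *error* $\tau>0$ and a *tolerance* $\Delta\ge0$. The empty word is $\epsilon$, and $\log$ has base 2. Running times count a comparison of distances as one step.

**Definition 2.1.** A *Mealy machine* $\mathcal M=(Q,q_0,\delta,\lambda)$ has a finite set $Q$ of states, an initial state $q_0$, and total maps $\delta\colon Q\times I\to Q$ and $\lambda\colon Q\times I\to O$. For $\sigma\in I^+$, we write $\mathcal M(\sigma)$ for the last output produced on $\sigma$ from $q_0$. We say that $\mathcal M$ *merges* words $u$ and $v$ if $\delta(q_0,u)=\delta(q_0,v)$.

**Definition 2.2.** In the *inexact learning game*, the teacher has a Mealy machine $\mathcal M$ with at most $n$ states and a *reading* $g\colon I^+\to O$ with $d(g(\sigma),\mathcal M(\sigma))\le\tau$ for all $\sigma$. There are two queries.

- $\mathrm{OutputQuery}(\sigma)$: the teacher returns the values of $g$ on all nonempty prefixes of $\sigma$. The word $\sigma$ may have any length.
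- $\mathrm{EquivQuery}(\mathcal H)$: for a Mealy machine $\mathcal H$, the teacher returns a *counterexample*, that is, a word $\sigma$ with $1\le|\sigma|\le m$ and $d(\mathcal H(\sigma),\mathcal M(\sigma))>\Delta$. If there is none, the learner *wins*.

The learner may know $n$, $m$, $\tau$ and $\Delta$. Our algorithms are deterministic. The lower bounds also cover randomized learners that win with probability at least $1/2$ against every teacher.

A teacher who checks words of all lengths, and whose counterexamples happen to have length at most $m$, is a special case. So our upper bounds also hold with the usual meaning of $m$. In the lower bounds, the learner keeps receiving counterexamples of length at most $m$, so the convention does not matter there either.

**Definition 2.3.** The *observation tree* $\mathcal T$ consists of $\epsilon$ and all prefixes of the output queries asked so far, with their readings. Words $u$ and $v$ are *apart*, written $u\mathrel{\#}v$, if there is a *witness* $\eta\in I^+$ with $u\eta,v\eta\in\mathcal T$ and
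$$d(g(u\eta),g(v\eta))>2\tau .$$

Apartness is irreflexive and symmetric, and it persists when the tree grows. The margin $2\tau$ makes it sound.

**Lemma 2.4.** *If $u\mathrel{\#}v$, then $\mathcal M$ does not merge $u$ and $v$. Hence a set of pairwise apart words has at most $n$ elements.*

The readings $0,2,4$ from the introduction show that weak co-transitivity is lost. It can be recovered by discarding information.

**Definition 2.5.** A *chain* is a sequence $o_0,\dots,o_{r-1}$ of outputs in which consecutive elements have distance at most $\tau$. Outputs lie in the same *component* if some chain contains both. A chain or component $X$ is *wide* if for every $o\in O$ there is $o'\in X$ with $d(o,o')>\Delta$.

Call a symmetric relation $R$ on $O$ *co-transitive* if $o\mathrel Ro'$ implies $o\mathrel Rp$ or $p\mathrel Ro'$, for all $p$.

**Lemma 2.6.** *Lying in different components is the largest co-transitive relation contained in $\{(o,o')\mid d(o,o')>\tau\}$.*

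A reading lies in the same component as the true output, so $L^{\#}$ can learn outputs up to their component. This wins the game if no component is wide. The question is whether anything can be learned inside a component.

## 3 Learning Algorithms

The first algorithm, $L^{\#}_\ell$, has an integer parameter $\ell\ge1$. It maintains a *basis* $S$ of pairwise apart words, initially $\{\epsilon\}$. The *frontier* is $F=SI^\ell\setminus S$. For $\ell=1$ these are the basis and frontier of $L^{\#}$. Every return from the frontier to the basis may cost accuracy, and a larger $\ell$ makes such returns less frequent.

### 3.1 Hypothesis construction

**Definition 3.1.** Suppose that $F\subseteq\mathcal T$. Let $h\colon S\cup F\to S$ be the identity on $S$, with $\neg(q\mathrel{\#}h(q))$ for all $q\in F$. The *hypothesis* for $h$ has states $SI^{<\ell}$ and initial state $\epsilon$. In state $w$, input $i$ produces $g(wi)$. The next state is $h(wi)$ if $\ell$ divides $|wi|$, and $wi$ otherwise.

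To analyze a word $\sigma\in I^+$, write $\sigma=x_1\cdots x_J$ with $|x_j|=\ell$ for $j<J$ and $1\le|x_J|\le\ell$. Let $u_j$ be the state of the hypothesis after $x_1\cdots x_j$. The *hybrids* of $\sigma$ are
$$\sigma_j=u_j\,x_{j+1}\cdots x_J\qquad(0\le j<J).\tag{1}$$
Thus $\sigma_0=\sigma$, and the hypothesis produces $g(\sigma_{J-1})$ on $\sigma$.

### 3.2 Main loop and counterexample processing

Until it wins, $L^{\#}_\ell$ applies the first of the following rules that is enabled.

- **(R1)** If a word in $F$ is apart from all words in $S$, add it to $S$.
- **(R2)** If a word in $F$ is not in $\mathcal T$, ask an output query for it.
- **(R3)** Choose $h$ as in Definition 3.1 and ask an equivalence query for its hypothesis. If a counterexample is returned, ask output queries for all its hybrids.

The identification rule of $L^{\#}$ is absent, since it may no longer make progress. Wrong choices of $h$ are instead eliminated by counterexamples.

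**Lemma 3.2.** *Let $\sigma$ be a counterexample with hybrids $\sigma_0,\dots,\sigma_{J-1}$. If $\Delta\ge\min\{2J-1,\,4n-3\}\cdot\tau$, then $d(g(\sigma_{j-1}),g(\sigma_j))>2\tau$ for some $1\le j<J$.*

Such a jump shows that the frontier word $u_{j-1}x_j$ is apart from its image $u_j$.

**Theorem 3.3.** *Suppose that $\Delta\ge\min\{2\lceil m/\ell\rceil-1,\,4n-3\}\cdot\tau$. Then $L^{\#}_\ell$ wins with at most $k^\ell n^2+1$ equivalence queries and $\mathcal O(k^\ell n^2m)$ output queries, in time polynomial in $n$, $m$ and $k^\ell$. Its hypotheses have at most $nk^\ell$ states, and at most $n$ states if $\ell=1$.*

### 3.3 Fewer queries

With more tolerance, we recover the query complexity of $L^{\#}$. What remains of co-transitivity is that a large distance cannot be bridged by a few small ones. This limits the number of witnesses, provided each is run from all basis and frontier words.

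**Proposition 3.4.** *If $n\ge2$ and $\Delta\ge m(8\log n+2)\tau$, then a variant of $L^{\#}_1$ wins with at most $2n$ equivalence queries and $\mathcal O(kn^2+n\log m)$ output queries.*

### 3.4 Trading queries for states

In Theorem 3.3, both the number of queries and the hypothesis size contain a factor $k^\ell$. A learner with unlimited computation can do better.

It first asks output queries until the machines consistent with its observations nearly agree on every word. Their consensus gives a complete tree of predicted readings, from which it selects a basis. Between returns to the basis, its hypothesis stores only the states of $t$ consistent machines. These are chosen so that together they distinguish all relevant apart words.

**Theorem 3.5.** *Let $O$ be finite, let $\ell,t\ge1$ be integers, and suppose that $\Delta\ge(4\lceil m/\ell\rceil-1)\tau$. There is a learner whose hypotheses have at most $mn^{t+1}$ states and that wins within*
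$$1+4kn^3\,\bigl(mnk^{2\ell}\bigr)^{1/t}\ln(n|O|)$$
*queries.*

## 4 Lower Bounds

We construct a small random machine $\mathcal M$ and a large fixed machine $\mathcal G$. On any given word, $\mathcal M$ is within $\tau$ of $\mathcal G$ with overwhelming probability. The teacher can therefore answer according to $\mathcal G$, which reveals nothing about the random choices in $\mathcal M$.

### 4.1 Hiding a large machine in a small one

**Definition 4.1.** A *test of width $W$* for words of length $b$ has a register with $W$ possible values, an initial value and a set of accepting values. For each position it has a map that updates the register according to the input at that position. A random test *checks $P\subseteq I^b$ with error $p$* if it accepts every word in $P$ with certainty, and every other word with probability at most $p$.

Fix such a random test, a chain $o_0,\dots,o_{r-1}$ and an integer $L\ge1$. Put $N=rL$ and
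$$\mathrm{lev}(c)=\min\bigl\{r-1,\ \max\{0,\lfloor (c-N)/L\rfloor\}\bigr\}.$$
Draw independent copies $A_0,\dots,A_{2N-1}$ of the test. The machine $\mathcal M$ has a counter $c$, initially 0, and reads its input in *blocks* of length $b$.

1. It runs $A_c$ on the next block.
2. At the end of the block it adds 1 to $c$ if the test accepts, and 2 otherwise.
3. Once $c\ge2N$, it enters a sink state, where the counter is taken to be $2N$.

Every transition produces $o_{\mathrm{lev}(c)}$, where $c$ is the counter after the transition. A state other than the sink consists of the counter, the position in the block and the register. So $\mathcal M$ has at most $2NbW+1$ states.

The *ideal machine* $\mathcal G$ is defined in the same way, except that it accepts exactly the blocks in $P$.

The counter advances even on accepted blocks. No run uses a test twice, so the learner cannot amplify an error of a test by repeating a block. A *miss* is a block outside $P$ that $\mathcal M$ accepts. A word is *safe* if the run of $\mathcal M$ on it has fewer than $L$ misses.

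**Lemma 4.2.**

1. *Any fixed word is unsafe with probability at most $(6rp)^L$.*
2. *If $\sigma$ is safe, then $d(\mathcal M(\sigma'),\mathcal G(\sigma'))\le\tau$ for all nonempty prefixes $\sigma'$ of $\sigma$.*
3. *Let $0\le j<r$. If $\sigma$ is safe and consists of $N$ blocks, of which exactly $jL+L-1$ lie outside $P$, then $\mathcal M(\sigma)=\mathcal G(\sigma)=o_j$.*

### 4.2 Counterexamples that reveal nothing

Now take $b=2\ell$ and $P=\{xx\mid x\in I^\ell\}$. A random checksum checks $P$ with width $W$ and error $1/W$. On the other hand, a fixed machine with fewer than $k^\ell$ states can be misled in every block.

**Lemma 4.3.** *Suppose that the chain is wide. For every Mealy machine $\mathcal H$ with fewer than $k^\ell$ states there is a word $\mathrm{cex}(\mathcal H)$ of length $2\ell rL$, not depending on the tests $A_c$, with the following property: if it is safe, then the outputs of $\mathcal H$ and $\mathcal M$ on it have distance greater than $\Delta$.*

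Both kinds of queries can thus be answered without consulting $\mathcal M$, until an unsafe word occurs.

**Theorem 4.4.** *Suppose that $O$ has a wide chain with $r$ elements. Let $\ell,L,W\ge1$ be integers with*
$$s<k^\ell,\qquad m\ge2\ell rL,\qquad n\ge4\ell rLW+1 .$$
*Then every learner whose hypotheses have at most $s$ states needs at least $\frac12\left(\frac{W}{6r}\right)^L$ queries.*

**Corollary 4.5.** *If $O$ has a wide chain with $r$ elements, $m\ge n$ and $s\ge2$, then every learner whose hypotheses have at most $s$ states needs at least $2^{(n-1)/(96r^2\log s)-2}$ queries.*

The reading used in the proof is itself produced by a finite Mealy machine, a product of $\mathcal M$ and $\mathcal G$. So the difficulty already arises when we observe a deterministic finite-state system exactly, know that it has a small approximate model, and want to find one.

### 4.3 Arbitrary hypotheses

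A short program can compute the machine $\mathcal G$ of Section 4.2. To rule out programs as hypotheses, we choose $P$ differently.

We assume that there are pseudorandom functions $\{0,1\}^\kappa\to\{0,1\}$ with fan-in two circuits of depth $\mathcal O(\log\kappa)$. Pseudorandom means that no probabilistic polynomial-time algorithm with oracle access distinguishes them from random functions with non-negligible advantage. Naor and Reingold [16] construct such functions from the decisional Diffie–Hellman assumption.

**Theorem 4.6.** *Fix $0<\gamma<1/2$. Let $I=\{0,1\}$, $O=\{0,\dots,n\}\subseteq\mathbb R$, $\tau=1$, $\Delta=\lfloor n^{1/2-\gamma}\rfloor$ and $m=n$. Under the above assumption, no learner wins in time polynomial in $n$, even if its hypotheses are arbitrary Boolean circuits that map words of length at most $m$ to outputs.*

## 5 Complexity

We first answer the qualitative question.

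**Theorem 5.1.** *Fix a finite metric space $O$ and values $\tau$ and $\Delta$.*

1. *If no component is wide, then $L^{\#}$, run on components, wins with at most $n$ equivalence queries and $\mathcal O(kn^2+n\log m)$ output queries.*
2. *If some component is wide, then for $m=n$ every learner with polynomial-size hypotheses needs $2^{\Omega(n/\log n)}$ queries.*

For instance, the outputs $\{0,1,\dots,201\}$ with error 1 and tolerance 100 fall under the second case.

When the tolerance may grow with $n$, output queries become useful inside a component. Theorems 3.5 and 4.4 determine by how much.

**Theorem 5.2.** *Fix $k\ge2$ and $0<\gamma<1$, and let $n$ be sufficiently large. Let $O=\{0,\dots,n\}\subseteq\mathbb R$, $\tau=1$ and $\Delta=C$, for an integer $C\ge3$. Suppose that $Cm\le n^{1-\gamma}$ and $s\ge n^4$, and put*
$$\rho=\frac{m}{C\log s}.$$
*Then the least number $K$ of queries with which a learner can win, using hypotheses with at most $s$ states, satisfies*
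$$n^{\gamma\rho/24-1}\ \le\ K\ \le\ n^{48\rho\log k+5}.$$

Call a learner *polynomial* if its number of queries and the size of its hypotheses are polynomial in $n$ and $m$.

**Corollary 5.3.** *Fix $k\ge2$ and $0<\gamma<1/2$. Let $O=\mathbb R$, $\tau=1$ and $\Delta=C$, for integers $C=C(n)\ge3$.*

1. *If $m=m(n)\le n^{1/2-\gamma}$, then a polynomial learner exists if and only if $C=\Omega(m/\log n)$. In that case $L^{\#}_\ell$ wins in polynomial time, for a suitable $\ell$.*
2. *If $m=n$, then a polynomial learner requires $C=\Omega(\sqrt n/\log n)$. For every $m$, the value $C=4n$ suffices.*

## 6 Conclusions and Future Work

For a fixed finite output space, no polynomial learner can guarantee more accuracy than $L^{\#}$ obtains from the co-transitive part of apartness. For numerical outputs and counterexamples of length $m\le n^{1/2-\Omega(1)}$, the observation error is unavoidably magnified by a factor of order $m/\log n$. A learner that returns to its basis once every $\log n$ inputs attains this factor.

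For longer counterexamples our bounds do not match. The best ratio that works for all $m$ lies between $\Omega(\sqrt n/\log n)$ and $4n$, and we leave its order open. The learner of Theorem 3.5 uses exponential time, and we do not know how much of its trade-off can be achieved efficiently.

Our hard machines rely on a counter that never returns to an earlier value. It would be interesting to know whether a much smaller ratio suffices when every input permutes the states, since a learner might then amplify small differences by repetition.

## A Omitted Proofs

### Proof of Lemma 2.4

If $\mathcal M$ merges $u$ and $v$, then $\mathcal M(u\eta)=\mathcal M(v\eta)$ for all $\eta\in I^+$. Both readings are within $\tau$ of this output, and hence within $2\tau$ of each other. ∎

### Proof of Lemma 2.6

The components partition $O$, so lying in different components is co-transitive. It implies a distance greater than $\tau$.

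Conversely, let $R$ be co-transitive and let $o\mathrel Ro'$ for outputs joined by a chain. By induction on the length of the chain, $R$ relates two consecutive elements. These have distance at most $\tau$, so $R$ is not contained in the given relation. ∎

### Proof of Lemma 3.2

Suppose that the readings of consecutive hybrids all have distance at most $2\tau$. Since $\sigma_0=\sigma$ and $\mathcal H(\sigma)=g(\sigma_{J-1})$, the triangle inequality gives
$$d(\mathcal M(\sigma),\mathcal H(\sigma))\le\tau+2(J-1)\tau=(2J-1)\tau .$$

Moreover, consecutive elements of $\mathcal M(\sigma_0),\dots,\mathcal M(\sigma_{J-1})$ have distance at most $4\tau$. All hybrids end in the same input $i$, so these outputs lie in $\{\lambda(q,i)\mid q\in Q\}$, a set with at most $n$ elements. Removing the segments between repeated values leaves a sequence with the same endpoints and at most $n-1$ steps. Hence also
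$$d(\mathcal M(\sigma),\mathcal H(\sigma))\le4(n-1)\tau+\tau=(4n-3)\tau .$$
One of the two bounds is at most $\Delta$, so $\sigma$ is not a counterexample. ∎

### Proof of Theorem 3.3

The basis remains pairwise apart, so $|S|\le n$ by Lemma 2.4. Let $S^*$ be the set of all words that ever enter it. Rule (R1) is applied fewer than $n$ times, and (R2) at most $|S^*I^\ell|\le nk^\ell$ times. When neither is enabled, a map $h$ as in Definition 3.1 exists.

Suppose that (R3) receives a counterexample. Then $J\le\lceil m/\ell\rceil$, so Lemma 3.2 provides an index $j$. Put $q=u_{j-1}x_j$ and $\eta=x_{j+1}\cdots x_J$, which is nonempty. We have $\sigma_{j-1}=q\eta$ and $\sigma_j=h(q)\eta$. So $q\mathrel{\#}h(q)$ holds after the hybrids have been queried, whereas it did not hold before.

The pair $(q,h(q))$ lies in $S^*I^\ell\times S^*$, and each pair becomes apart at most once. Thus there are at most $k^\ell n^2$ counterexamples, each causing at most $m$ output queries.

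A hypothesis has at most $n(1+k+\dots+k^{\ell-1})$ states. All queries have length at most $n\ell+m$. So the tree has polynomial size, and apartness can be computed from it in polynomial time. ∎

### Proof of Proposition 3.4

Put $a=8\log n+2$. The variant keeps a list $E$ of witnesses, initially empty. Rule (R2) is extended to query all words $q\eta\notin\mathcal T$ with $q\in S\cup F$ and $\eta\in E$.

For a counterexample we have
$$d(g(\sigma_0),g(\sigma_{J-1}))>\Delta-\tau\ge a\tau(J-1),$$
which forces $J\ge2$. If an interval $[j,j']$ satisfies $d(g(\sigma_j),g(\sigma_{j'}))>a\tau(j'-j)$ and is split in two, then one of the parts satisfies the corresponding inequality. So binary search finds, with $\mathcal O(\log m)$ output queries, consecutive hybrids $q\eta$ and $h(q)\eta$ whose readings have distance greater than $a\tau$. Rule (R3) performs this search instead of querying all hybrids, and appends $\eta$ to $E$.

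For each counterexample, draw an edge between the states of $\mathcal M$ reached by $q$ and $h(q)$. Compare the last outputs produced from its two endpoints.

- On the witness of this edge, their distance exceeds $(a-2)\tau=8\tau\log n$.
- On every earlier witness, their distance is at most $4\tau$. Indeed, that witness had been run from both $q$ and $h(q)$, and these words were not apart.

By the first property there are no loops. Suppose that there is a cycle of length at most $2\log n$, counting parallel edges as a cycle of length 2. Apply the witness of its earliest edge. Going around the other edges, the second property bounds the distance between the endpoints of the earliest edge by $8\tau\log n$. This contradicts the first property.

A simple graph with at most $n$ vertices and at least $2n$ edges has a subgraph of minimum degree at least 3, obtained by repeatedly deleting vertices of smaller degree. Such a subgraph has a cycle of length at most $2\log n$ [10, Section 1.3]. So there are fewer than $2n$ counterexamples, and $|E|<2n$. Since $|S\cup F|\le kn+1$, the bounds follow. ∎

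### Proof of Theorem 3.5

Define $\alpha$ by
$$1/\alpha=4n^2\bigl(mnk^{2\ell}\bigr)^{1/t}.$$
The learner maintains the set $V$ of machines with states $\{1,\dots,n\}$ and initial state 1 that are consistent with all answers. This means that they are within $\tau$ of every reading received, and further than $\Delta$ from each refuted hypothesis on its counterexample.

Initially $|V|=(n|O|)^{kn}$, and $V$ always contains a machine with the same outputs as $\mathcal M$. It suffices to find, for every $V$, a query that either wins or leaves at most $(1-\alpha)|V|$ machines. There are then at most $\alpha^{-1}kn\ln(n|O|)$ queries that do not win.

*Predicted readings.* Call a word $\sigma$ with $1\le|\sigma|\le m$ *settled* if there is an output $f(\sigma)$ such that at least $(1-\alpha)|V|$ machines in $V$ are within $\tau$ of $f(\sigma)$ on $\sigma$. If some word is not settled, an output query for it has the required effect, whatever the answer. So assume that all these words are settled, and fix $f$.

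For the rest of this proof, call words $u,v$ of equal length less than $m$ *apart* if $d(f(u\eta),f(v\eta))>2\tau$ for some $\eta$ with $1\le|\eta|\le m-|u|$. A machine that merges apart words is further than $\tau$ from $f$ on $u\eta$ or on $v\eta$. Therefore
$$\text{at most }2\alpha|V|\text{ machines in }V\text{ merge a given apart pair.}\tag{2}$$

*The basis.* For each $j\ge0$ with $j\ell<m$, choose a maximal pairwise apart set $S_j\subseteq I^{j\ell}$. By maximality, every word of length $j\ell$ is not apart from some element of $S_j$.

Among any $n+1$ words, each machine in $V$ merges some pair. If the words were pairwise apart, (2) would give $\binom{n+1}{2}2\alpha\ge1$, which is false. Hence $|S_j|\le n$.

*The stored machines.* Call an apart pair *relevant* if it has the form $(ux,uy)$ with $u\in S_j$ and $1\le|x|=|y|\le\ell$. The length of $ux$ determines $j$, so there are at most $mnk^{2\ell}$ relevant pairs.

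Draw $t$ machines independently and uniformly from $V$. By (2), the probability that some relevant pair is merged by all of them is at most
$$mnk^{2\ell}(2\alpha)^t=(2n^2)^{-t}<1 .$$
The learner can therefore fix $t$ machines for which this does not happen. Let $\varphi(w)$ be the tuple of their states after $w$. Then $\varphi$ takes different values on the two words of every relevant pair.

*The hypothesis.* For $u\in S_j$, $|x|<\ell$ and $|ux|<m$, let $\mathrm{rep}(ux)$ be the lexicographically least word $uy$ with $|y|=|x|$ and $\varphi(uy)=\varphi(ux)$. These representatives are the states of $\mathcal H$. Each is determined by its length, by $u$ and by its value under $\varphi$, so there are at most $mn^{t+1}$.

The initial state is $\epsilon$. In state $w$, input $i$ produces $f(wi)$ and leads to

- $\epsilon$, if $|wi|=m$;
- $\mathrm{rep}(wi)$, if $|wi|<m$ and $\ell$ does not divide $|wi|$;
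- a fixed element of $S_{|wi|/\ell}$ that is not apart from $wi$, otherwise.

Since $\varphi(w)=\varphi(w')$ implies $\varphi(wi)=\varphi(w'i)$, reading $x$ from $u\in S_j$ leads to $\mathrm{rep}(ux)$ whenever the latter is defined.

*Accuracy.* Let $1\le|\sigma|\le m$, and form its hybrids (1) with respect to $\mathcal H$. Then $u_j\in S_j$, and all hybrids have length $|\sigma|$.

For $1\le j<J$, write $x_j=xi$ and $w=\mathrm{rep}(u_{j-1}x)$. The words $u_{j-1}x_j$ and $wi$ have the same value under $\varphi$. They are not apart, since otherwise they would form a relevant pair. By construction, $wi$ is not apart from $u_j$. Using the suffix $x_{j+1}\cdots x_J$ for both pairs, we obtain
$$d(f(\sigma_{j-1}),f(\sigma_j))\le4\tau .$$

Finally, write $x_J=xi$ and $w=\mathrm{rep}(u_{J-1}x)$. For the same reason, $w$ is not apart from $u_{J-1}x$. So $\mathcal H(\sigma)=f(wi)$ is within $2\tau$ of $f(\sigma_{J-1})$. In total,
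$$d(\mathcal H(\sigma),f(\sigma))\le(4J-2)\tau .$$

Thus on each such $\sigma$, at least $(1-\alpha)|V|$ machines are within $(4J-1)\tau\le\Delta$ of $\mathcal H$. An equivalence query for $\mathcal H$ either wins or leaves at most $\alpha|V|\le(1-\alpha)|V|$ machines. ∎

### Proof of Lemma 4.2

1. At most $2N$ blocks are tested before the sink is reached. Condition on the run up to the start of a block, and let $c<2N$ be the counter at that point. The event that this run occurs depends only on $A_0,\dots,A_{c-1}$, so it is independent of $A_c$. The block is therefore a miss with conditional probability at most $p$. Hence any $L$ given blocks are all misses with probability at most $p^L$. The word is unsafe with probability at most
$$\binom{2N}{L}p^L\le(2erp)^L\le(6rp)^L .$$

2. Suppose that $\sigma'$ contains $t$ complete blocks, of which $u$ lie outside $P$ and $\nu<L$ are misses. The counter of $\mathcal G$ is $c^*=\min\{2N,t+u\}$. Let $c$ be the counter of $\mathcal M$. If $\mathcal M$ is in the sink, then $t+u\ge2N$ and $c=c^*$. Otherwise $c=t+u-\nu<2N$. In both cases $0\le c^*-c<L$. So the two levels differ by at most 1, and the outputs are equal or consecutive in the chain.

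3. Here $t=N$ and $u=jL+L-1<N$, so neither machine reaches the sink. Both $c^*-N=u$ and $c-N=u-\nu$ lie between $jL$ and $jL+L-1$. Both levels are $j$. ∎

### Proof of Lemma 4.3

Let $q_0$ be the initial state of $\mathcal H$. For $t=1,\dots,N$, the pigeonhole principle gives distinct $x_t,y_t\in I^\ell$ with
$$\delta^{\mathcal H}(q_{t-1},x_t)=\delta^{\mathcal H}(q_{t-1},y_t).$$
Let $q_t$ be the state reached from $q_{t-1}$ by $y_ty_t$, and hence also by $x_ty_t$. For $0\le u<N$, put
$$w_u=(x_1y_1)\cdots(x_uy_u)\,(y_{u+1}y_{u+1})\cdots(y_Ny_N).$$
This word has $N$ blocks, of which exactly $u$ lie outside $P$.

On every $w_u$, the machine $\mathcal H$ reads the last block $y_Ny_N$ from state $q_{N-1}$. So $o=\mathcal H(w_u)$ does not depend on $u$. As the chain is wide, there is $j$ with $d(o,o_j)>\Delta$. Take $\mathrm{cex}(\mathcal H)=w_{jL+L-1}$ and apply Lemma 4.2(3). ∎

### Proof of Theorem 4.4

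Choose $a(j,i)\in\mathbb Z_W$ independently and uniformly, for $1\le j\le\ell$ and $i\in I$. On a block $xy$ with $x,y\in I^\ell$, the test computes
$$\sum_{j}a(j,x[j])-\sum_{j}a(j,y[j])\pmod W$$
and accepts if the result is 0. If $x=y$, the result is 0. If $x[j]\ne y[j]$ for some $j$, then $a(j,x[j])$ occurs exactly once, so the result is uniform. The test thus has width $W$ and checks $P$ with error $1/W$. The resulting machine $\mathcal M$ has at most $4\ell rLW+1\le n$ states.

For each outcome of $\mathcal M$, define a teacher with reading
$$g(\sigma)=\begin{cases}\mathcal G(\sigma)&\text{if }d(\mathcal G(\sigma),\mathcal M(\sigma))\le\tau,\\ \mathcal M(\sigma)&\text{otherwise.}\end{cases}\tag{3}$$
It answers an equivalence query by $\mathrm{cex}(\mathcal H)$ if this word is a counterexample, and in some fixed legal way otherwise.

Consider a learner that asks at most $K$ queries, and fix its random choices. Run it in an *ideal game*, in which output queries are answered by $\mathcal G$ and equivalence queries by $\mathrm{cex}$. This determines at most $K$ words, namely the output queries and the values of $\mathrm{cex}$. They do not depend on $\mathcal M$. By Lemma 4.2(1), all of them are safe except with probability $K(6r/W)^L$.

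If they are all safe, then by Lemmas 4.2(2) and 4.3 and induction on the queries, the real teacher gives the same answers as in the ideal game. The learner then does not win.

Averaging over its random choices, the learner wins against a random teacher of this family with probability at most $K(6r/W)^L$. If it wins with probability at least $1/2$ against every teacher, then $K\ge\frac12\left(\frac W{6r}\right)^L$. ∎

### Proof of Corollary 4.5

Take $\ell=\lfloor\log s\rfloor+1\le2\log s$, $W=12r$ and $L=\lfloor(n-1)/(48r^2\ell)\rfloor$. If $L\ge1$, the conditions of Theorem 4.4 hold, and at least $2^{L-1}$ queries are needed. For $L=0$ this is trivial. Finally, $L\ge(n-1)/(96r^2\log s)-1$. ∎

### Proof of Theorem 4.6

Barrington's theorem [5] states that a fan-in two circuit of depth $D$ is equivalent to a branching program of width 5 and length at most $4^D$. Each instruction of such a program updates a register with five values according to one specified input bit. After padding, every function $\Phi$ of the pseudorandom family thus has a program with exactly $T$ instructions, where $T$ is polynomial in $\kappa$.

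Let $r=2\Delta+2$ and use the chain $0,\dots,r-1$. Put $L=\kappa$, $W=12r$, $b=T\kappa$ and
$$P_\Phi=\{x^T\mid x\in\{0,1\}^\kappa,\ \Phi(x)=1\}.$$

On a block $y_1\cdots y_T$ with $|y_t|=\kappa$, the test executes instruction $t$ on the appropriate bit of $y_t$. In parallel it computes
$$\sum_{t\ge2}\sum_j a(t,j)\,(y_t[j]-y_1[j])\pmod W,$$
with independent uniform coefficients $a(t,j)\in\mathbb Z_W$. This is a linear form in the input bits, so it can be accumulated from left to right. It is 0 if all $y_t$ are equal, and uniform otherwise. The test accepts if the program accepts and the sum is 0. It has width $5W$ and checks $P_\Phi$ with error $1/W$.

The machine $\mathcal M$ has at most $120r^2\kappa^2T+1$ states. Since $r^2\le16n^{1-2\gamma}$, this is at most $n$ for large $\kappa$, if we take $n$ to be a sufficiently large fixed power of $\kappa$. By Lemma 4.2(1), any fixed word is unsafe with probability at most $2^{-\kappa}$.

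For $x\in\{0,1\}^\kappa$, let $w_x$ consist of $N$ copies of the block $x^T$. Its length is $r\kappa^2T\le m$. All its blocks are accepted if $\Phi(x)=1$, and all are rejected otherwise. Hence
$$\mathcal M(w_x)=\mathcal G(w_x)=\begin{cases}0&\text{if }\Phi(x)=1,\\2\Delta+1&\text{if }\Phi(x)=0.\end{cases}$$

Given a polynomial-time learner, we build a distinguisher with an oracle $\Phi$. It runs the learner up to its time bound. It answers output queries by the ideal machine $\mathcal G$ for $P_\Phi$, which it can evaluate using the oracle. For a hypothesis $\mathcal H$, it draws $\kappa$ uniform words $x$ and returns the first $w_x$ with $|\mathcal H(w_x)-\mathcal G(w_x)|>\Delta$. If this search fails, the distinguisher stops and accepts. If no search fails, it rejects.

Suppose that $\Phi$ is a random function. Except with negligible probability, each drawn $x$ is new to the oracle. Then $\Phi(x)$ is independent of $\mathcal H(w_x)$, which is within $\Delta$ of at most one of $0$ and $2\Delta+1$. So each search fails with probability at most $2^{-\kappa}$, and the distinguisher accepts with negligible probability.

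Suppose that $\Phi$ comes from the pseudorandom family. Draw $\mathcal M$, and consider the teacher who uses the reading (3), performs the same searches, and gives any legal answer when a search fails. The output queries of the simulation are independent of the coefficients $a(t,j)$, so they are all safe except with negligible probability. In that case the simulation agrees with the real game up to the first failed search.

The learner wins the real game with probability at least $1/2$, and it can only win when a search fails. So the distinguisher accepts with probability at least $1/2$ minus a negligible amount. This contradicts pseudorandomness. ∎

### Proof of Theorem 5.1

1. For every component $X$, choose an output $o_X$ within $\Delta$ of all elements of $X$. Replacing each output of $\mathcal M$ by its component gives a machine $\mathcal M'$ with at most $n$ states. Readings determine the outputs of $\mathcal M'$ exactly.

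   Run strategic $L^{\#}$ on $\mathcal M'$, and replace each output $X$ by $o_X$ before submitting a hypothesis. If a counterexample $\sigma$ is returned and the hypothesis predicts $X$ on it, then $d(o_X,\mathcal M(\sigma))>\Delta$. Hence $\mathcal M(\sigma)\notin X$, and $\sigma$ is also a counterexample for $\mathcal M'$.

   Until the learner wins, this is a run of $L^{\#}$ with an exact teacher. By [19], such a run has at most $n$ equivalence queries and $\mathcal O(kn^2+n\log m)$ output queries.

2. A wide component is finite, so some chain visits all its elements. This chain is wide, and its length does not depend on $n$. Apply Corollary 4.5 with $\log s=\mathcal O(\log n)$. ∎

### Proof of Theorem 5.2

*Lower bound.* For large $n$, the chain $0,1,\dots,2C+1$ lies in $O$. It is wide and has $r=2C+2\le3C$ elements. Put
$$\ell=\lfloor\log s\rfloor+1,\qquad L=\Bigl\lfloor\frac m{2\ell r}\Bigr\rfloor,\qquad W=\Bigl\lfloor\frac{n-1}{2m}\Bigr\rfloor .$$
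Since $\ell\le2\log s$, we have $L\ge\rho/12-1$. If $L=0$, then $\rho\le12$ and the claim is trivial.

Otherwise $2\ell rL\le m$ and $4\ell rLW+1\le2mW+1\le n$, so Theorem 4.4 applies. For large $n$ we have $W\ge n/(4m)$, and therefore
$$\frac W{6r}\ge\frac n{72\,Cm}\ge\frac{n^\gamma}{72}\ge2n^{\gamma/2}.$$
It follows that $K\ge n^{\gamma L/2}\ge n^{\gamma\rho/24-1}$.

*Upper bound.* Put
$$J=\lfloor(C+1)/4\rfloor,\qquad \ell=\lceil m/J\rceil,\qquad t=\lfloor\log_ns\rfloor-2 .$$
For integers $C\ge3$ we have $J\ge\max\{1,C/6\}$. Thus $\ell\le6m/C+1$, and $4\lceil m/\ell\rceil-1\le4J-1\le C$. From $s\ge n^4$ we get $t\ge2$ and $t\ge\frac14\log_ns$.

Theorem 3.5 gives hypotheses with at most $mn^{t+1}\le n^{t+2}\le s$ states. Moreover,
$$\bigl(mnk^{2\ell}\bigr)^{1/t}\le nk\cdot k^{12m/(Ct)}\le nk\cdot n^{48\rho\log k}.$$
The number of queries is therefore $\mathcal O(k^2n^4\log n)\cdot n^{48\rho\log k}$. For large $n$ this is at most $n^{48\rho\log k+5}$. ∎

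### Proof of Corollary 5.3

1. Suppose that $C=\Omega(m/\log n)$. Put $J=\lfloor(C+1)/2\rfloor$ and $\ell=\lceil m/J\rceil$. Then $2\lceil m/\ell\rceil-1\le C$ and $\ell=\mathcal O(\log n)$, so Theorem 3.3 gives a polynomial-time learner.

   Conversely, suppose that a learner uses at most $n^a$ queries and $s=n^a$ states, for a constant $a\ge4$. For values of $n$ with $C\ge m$ there is nothing to show. For the others, $Cm\le n^{1-2\gamma}$. The lower bound of Theorem 5.2 uses only that the chain $0,\dots,2C+1$ is wide, which also holds in $\mathbb R$. With $2\gamma$ in place of $\gamma$, it gives $\gamma\rho/12-1\le a$. So $\rho=m/(aC\log n)$ is bounded, as required.

2. Apply Corollary 4.5 with $r=2C+2$. Polynomial bounds on the number of queries and on $s$ force $n/(r^2\log n)=\mathcal O(\log n)$, that is, $C=\Omega(\sqrt n/\log n)$. The last claim is Theorem 3.3 with $\ell=1$. ∎
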